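\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Boundary Controllability of Coupled Reaction-Advection-Diffusion Systems with Distinct Diffusivities: The Half-Actuation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backstepping stabilizes $n$ coupled reaction-advection-diffusion equations on an interval at any rate when each state has its own boundary input. We study what remains possible with $m<n$ inputs, for $C^2$ coefficients, strictly ordered diffusivities, and Dirichlet actuation at one end through a fixed matrix. Call a plant robustly controllable if all nearby plants can be stabilized at every rate, each by its own controller. We prove that this holds if and only if the plant passes the Fattorini--Hautus test and its cross-advection at the unactuated end dominates, in an explicit sense, that at the actuated end. Such plants are null controllable in every time. They exist, for a suitable input matrix, exactly when $m\geq n/2$. For $m<n/2$, a Baire generic plant is not null controllable in any time. Without cross-advection, robustness requires all $n$ inputs. For block Hessenberg couplings actuated in the first block, and perturbations that keep this structure, we find exactly which block sizes allow robust controllability. In particular, one input controls an open set of Hessenberg chains of any length.
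\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{azquez} and Krstic~\cite{VK} used backstepping to stabilize coupled reaction-advection-diffusion systems with distinct, spatially-varying diffusivities, extending the constant-coefficient design of~\cite{BPO}; see also~\cite{DK}. Their result gives any decay rate and places no restriction on the size or structure of the couplings, but it uses one input per state. The case of fewer inputs was left open in~\cite{BPO}. For constant-coefficient cascades, a boundary controller was later found in~\cite{KF}, under a restriction on the reaction matrix and with a limited decay rate.

Controllability theory explains the difficulty. With equal diffusivities and constant reaction matrix there is a rank test~\cite{FGT,AK11}. With distinct diffusivities, eigenvalues from different equations can come arbitrarily close. Already for two equations, the minimal null control time then depends on Diophantine properties of the diffusion ratio and can be infinite~\cite{AK14}. No model is known accurately enough to check such a condition. We therefore ask when the conclusion of~\cite{VK} can hold with fewer inputs on an \emph{open set} of coefficients.

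In this work we answer this question for the plants of~\cite{VK} with $C^2$ coefficients. The answer is decided by the advection terms. Apart from the Fattorini--Hautus test, a plant must satisfy one explicit condition comparing its cross-advection at the two ends of the interval. This condition can be met if and only if there are at least half as many inputs as states. For a generic plant, it also decides whether the minimal null control time is zero or infinite. We then find the corresponding thresholds for plants without cross-advection and for all block Hessenberg structures.

The closest earlier works are~\cite{BBM,Samb}. They express minimal times through the spectral data, treat $2\times2$ cascades with distinct diffusivities, and observe that condensation of eigenfunctions can offset condensation of eigenvalues. Spatially-varying cascades with equal diffusivities are studied in~\cite{Duprez} (first-order coupling) and~\cite{LPT}. A possible lack of robustness is noted in~\cite{LPTwave} for wave--heat cascades, and~\cite{Olive} shows that the Fattorini--Hautus test suffices once null controllability is known up to finite dimension. To our knowledge, no open set of fully coupled underactuated plants of the present type was known to be null controllable, and no threshold for the number of inputs had been identified.

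Our method starts from an idea in~\cite{VK}, where the kernel equations are rewritten, with the help of Sylvester equations, as a first-order system with speeds $\pm\sqrt{\epsilon_i}$. We make a similar reduction of the adjoint eigenvalue equation and apply classical asymptotic integration~\cite{BL}, after weighting the states by powers of the frequency. At high frequency the equations then interact only at the two endpoints. Controls are built with Gevrey flatness series~\cite{MRR} and a B\'ezout identity; such identities are used for constant-coefficient networks in~\cite{WM}.

The paper is organized as follows. Section~\ref{sec-plant} states the problem and the results. Section~\ref{sec-design} builds the controls from a frequency-domain estimate, and Section~\ref{sec-high} studies when this estimate persists under perturbation. Sections~\ref{sec-full} and~\ref{sec-struct} prove the theorems for fully coupled and for structured plants. Section~\ref{sec-concl} gives closing remarks.

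\section{Underactuated reaction-advection-diffusion systems}\label{sec-plant}
Consider, for $x\in[0,1]$, $t>0$ and $u\in\R^n$, the system
\begin{gather}
u_t=\A u:=\partial_x(\Sigma(x)u_x)+\Phi(x)u_x+\Lambda(x)u,\label{plant}\\
u(0,t)=0,\qquad u(1,t)=BU(t),\label{bc}
\end{gather}
where $U(t)\in\R^m$ and $B$ is a fixed real $n\times m$ matrix of rank $m\geq1$. A \emph{plant} is a triple of real $C^2$ matrix functions $\Sigma=\diag(\epsilon_i)$, $\Phi=(\phi_{ij})$, $\Lambda=(\lambda_{ij})$ with
\[
\epsilon_1(x)>\epsilon_2(x)>\dots>\epsilon_n(x)>0\quad\text{on }[0,1].
\]
With the $C^2$ norm, the set of plants is an open subset of a Banach space, and so is each subclass considered below. A set is \emph{meagre} if it is a countable union of nowhere dense sets. We write $\|\cdot\|$ for the $L^2$ norm.

For $u_0\in L^2$ and $U\in L^2(0,T)$, the system has a unique transposition solution in $C([0,T];H^{-1})$. A plant is \emph{null controllable in time $T$} if every $u_0\in L^2$ can be steered to $u(\cdot,T)=0$. It is \emph{rapidly stabilizable} if for every $\omega>0$ and $u_0\in L^2$ some locally square-integrable input gives $\|u(\cdot,t)\|_{H^{-1}}=O(\e^{-\omega t})$. Any feedback design with arbitrary decay rate implies this weak property.

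The formal adjoint of $\A$ is $\A^\dagger\psi=(\Sigma\psi')'-(\Phi^T\psi)'+\Lambda^T\psi$. Our first condition is the Fattorini--Hautus test~\cite{Fat}.

\smallskip\noindent\textbf{(H)} \emph{If $s\in\C$, $\A^\dagger\psi=s\psi$, $\psi(0)=\psi(1)=0$ and $B^T\Sigma(1)\psi'(1)=0$, then $\psi\equiv0$.}\smallskip

If $\psi$ violates (H), then $\int_0^1\psi^Tu\,dx=\e^{st}\int_0^1\psi^Tu_0\,dx$ for every input. Thus (H) is necessary for both properties above.

For the second condition let $V=\ker B^T$, with complexification $V_\C$. Let $\I$ be the set of indices $i$ whose coordinate vector lies in the range of $B$, and let $\J$ be its complement. Vectors of $V$ vanish on $\I$, so we also regard them as vectors indexed by $\J$. Those with no zero entry on $\J$ are dense in $V$. When $B$ selects $m$ of the states, $\I$ and $\J$ are the actuated and unactuated states. For $i\in\I$ and $j\in\J$ define
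\begin{multline}\label{Gamma}
\Gamma_{ij}(x)=\frac{\phi_{ji}(x)}{\epsilon_j(x)-\epsilon_i(x)}
\left(\frac{\epsilon_i(x)\epsilon_j(x)}{\epsilon_j(1)}\right)^{1/4}\\
\times\exp\int_x^1\left(\frac{\phi_{ii}}{2\epsilon_i}-\frac{\phi_{jj}}{2\epsilon_j}\right)d\xi.
\end{multline}
The \emph{dominance condition} is the following.

\smallskip\noindent\textbf{(D)} \emph{For every nonzero $v\in V$ and every diagonal matrix $\sigma$ with entries $\pm1$, there is $i\in\I$ such that}
\[
|(\Gamma(0)\sigma v)_i|>|(\Gamma(1)v)_i|.
\]

We can now state the main result.

\begin{thm}\label{th-main}
For any $B$ and any plant, the following are equivalent.
\begin{enumerate}[(a)]
\item The plant satisfies (H) and (D).
\item All plants in a neighborhood are null controllable in every time $T>0$.
\item All plants in a neighborhood are rapidly stabilizable.
\item All plants in a neighborhood satisfy (H).
\end{enumerate}
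In this case there is $C>0$ such that each plant in a neighborhood has the following two properties. For $0<T\leq1$, each $u_0\in L^2$ is steered to zero by some $U\in C_c^\infty(0,T)$ with
\begin{equation}\label{cost}
\|U\|_{C^1}\leq\e^{C/T}\|u_0\|.
\end{equation}
For $\omega\geq1$, there are a kernel $K\in L^2$ and a matrix $K_0$ such that the feedback law
\begin{equation}\label{law}
\dot U(t)=\int_0^1K(\xi)u(\xi,t)\,d\xi+K_0U(t)
\end{equation}
gives, for all $t\geq0$,
\begin{equation}\label{decay}
\|u(\cdot,t)\|+|U(t)|\leq\e^{C\sqrt\omega-\omega t}\big(\|u_0\|+|U(0)|\big).
\end{equation}
\end{thm}

We call these plants \emph{robustly controllable}. It is the property that is robust; the controller depends on the plant. The overshoot in (\ref{decay}) has the order obtained by backstepping for a scalar equation in~\cite{CN}. The next result counts the inputs.

\begin{thm}\label{th-half}
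\begin{enumerate}[(a)]
\item If $2m\geq n$ and $B$ selects any $m$ of the states, then for every $\Sigma$ there are $\Phi,\Lambda$ for which the plant is robustly controllable.
\item If $2m<n$, then for every $B$ all plants violate (D), and those that are not rapidly stabilizable are dense.
\item For every $B$ there is a meagre set of plants outside which the following holds. If (D) is satisfied, the plant is null controllable in every time. Otherwise it is not null controllable in any time.
\end{enumerate}
\end{thm}

For two equations with constant coefficients and only $u_1$ actuated, (D) reads $\phi_{21}\neq0$ and $\phi_{11}/\epsilon_1>\phi_{22}/\epsilon_2$. For an example in which (H) can also be checked, actuate $u_1$ in
\begin{equation}\label{example}
u_{1t}=u_{1xx},\qquad u_{2t}=\epsilon u_{2xx}+q(x)u_{1x},
\end{equation}
with $0<\epsilon<1$, $q>0$ and $q'<0$. Here $\Gamma=q/(\epsilon-1)$, so (D) holds. A violation of (H) would have $\psi_2=\sin k\pi x$ up to a factor, and testing the equation for $\psi_1$ with $\sin(\sqrt\epsilon k\pi x)$ would give
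\[
\int_0^1q(x)\sin(k\pi x)\cos(\sqrt\epsilon k\pi x)\,dx=0.
\]
This is impossible, because $\int_0^1q\sin(bx)\,dx>0$ for all $b>0$, as one sees by integrating by parts with the primitive $(1-\cos bx)/b$. Hence (\ref{example}) is robustly controllable for \emph{every} $\epsilon\in(0,1)$. With $u_1$ in place of $qu_{1x}$, it is the Diophantine example of~\cite{AK14}.

The last two results concern structured plants, with perturbations that respect the structure.

\begin{thm}\label{th-diag}
Let $m<n$. Consider the class of plants with $\Phi$ diagonal, or the class with $\Phi=0$, or the constant-coefficient subclass of either. In this class the plants violating (H) are dense, and the plants that are null controllable in some time form a meagre set.
\end{thm}

Now divide the states into levels $0,1,\dots,r$ of sizes $n_0,\dots,n_r\geq1$, and let $d_i$ be the level of state $i$. The levels need not follow the order of the diffusivities. Let $B$ select level $0$, so that $m=n_0$. The \emph{block Hessenberg class} consists of the plants with
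\begin{equation}\label{hess}
\phi_{ji}\equiv\lambda_{ji}\equiv0\quad\text{whenever }d_j>d_i+1.
\end{equation}

\begin{thm}\label{th-hess}
Suppose that
\begin{equation}\label{alt}
\sum_{0\leq l<k/2}\big(n_{k-1-2l}-n_{k-2l}\big)\geq0,\qquad k=1,\dots,r.
\end{equation}
Then the block Hessenberg class has a nonempty relatively open subset whose plants are null controllable in every time and satisfy (\ref{cost})--(\ref{decay}) with a common $C$. If (\ref{alt}) fails, the plants violating (H) are dense in the class, and those that are null controllable in some time form a meagre subset of it.
\end{thm}

The inequalities read $n_0\geq n_1$, $n_1\geq n_2$, $n_0+n_2\geq n_1+n_3$, and so on. They hold when all $n_k=1$, so one input controls an open set of chains of any length. They hold for the sizes $(2,1,1,2)$ and fail for $(2,1,2)$.

The uncontrollable eigenvalues that we construct are large and negative. Our negative results therefore do not rule out stabilization at one fixed rate.

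\section{Control law design and closed-loop stability}\label{sec-design}
Let $\Psi(x,s)$ and $Y(x,s)$ be the $n\times n$ solutions of
\begin{align*}
\A^\dagger\Psi&=s\Psi,&\Psi(1,s)&=0,&\Sigma(1)\Psi_x(1,s)&=I,\\
\A Y&=sY,&Y(0,s)&=0,&\Sigma(0)Y_x(0,s)&=I.
\end{align*}
Green's formula
\begin{multline}\label{green}
\int_0^1\big(\psi^T\A u-(\A^\dagger\psi)^Tu\big)dx\\
=\big[\psi^T\Sigma u'-\psi'^T\Sigma u+\psi^T\Phi u\big]_0^1
\end{multline}
gives $Y(1,s)=-\Psi(0,s)^T$. Condition (H) says that $\Psi(0,s)$ is injective on $V_\C$ for all $s$. The design rests on a quantitative form of this.

\begin{prop}\label{prop-design}
Suppose that, for some $c,p>0$,
\begin{equation}\label{est}
|\Psi(0,s)v|\geq c(1+|s|)^{-p}|v|,\qquad s\in\C,\ v\in V_\C.
\end{equation}
Then (\ref{cost})--(\ref{decay}) hold. The constant $C$ depends only on $B,c,p$, an upper bound for the $C^2$ norm of the plant, and a positive lower bound for $\epsilon_n$.
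\end{prop}

The rest of this section is the proof. The letter $C$ denotes changing constants with this dependence.

\subsection{A B\'ezout identity}
Let $\mathcal E$ be the class of entire functions $f(s)=\sum f_ks^k$ with $|f_k|\leq C^{k+1}/(k!)^2$. By Cauchy's estimates this is equivalent to a bound $|f(s)|\leq C\e^{C\sqrt{|s|}}$.

Let $\mathcal Gf$ be the solution $g$ of $\A g=f$, $g(0)=g'(0)=0$. The Volterra operator $\mathcal G$ has a kernel bounded by $C(x-\xi)$, so $\mathcal G^k$ has norm at most $C^k/(2k)!$ on $C([0,1])$. Also, $\mathcal G$ is bounded from $C([0,1])$ to $C^2$. With $Y_0=Y(\cdot,0)$, it follows that $Y=\sum s^k\mathcal G^kY_0$ is of class $\mathcal E$ with values in $C^2$.

Suppose $m<n$. Let the columns of $N$ be an orthonormal basis of $V$, and put $D(s)=N^TY(1,s)$. Let $g=(g_\nu)$ be the vector of maximal minors of $D$, written $g_\nu=\det(DE_\nu)$, where $E_\nu$ selects $n-m$ columns. By (\ref{est}) and the Cauchy--Binet formula, $|g|$ is bounded below by a negative power of $1+|s|$, up to a constant.

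We use the following case of Skoda's division theorem~\cite[Th.~1]{Skoda}. If $g$ is a vector of at least two entire functions on $\C$, $\varphi$ is subharmonic, and $\int_\C|g|^{-6}\e^{-\varphi}<\infty$, then there is an entire vector $h$ with
\[
\sum_\nu g_\nu h_\nu=1,\qquad\int_\C\frac{|h|^2}{|g|^4}\e^{-\varphi}\leq2\int_\C\frac{\e^{-\varphi}}{|g|^6}.
\]
Take $\varphi=\sqrt{|s|}$. Since $g\in\mathcal E$, the mean value inequality on unit discs gives $h\in\mathcal E$. Averaging $h(s)$ with $\overline{h(\bar s)}$ makes its Taylor coefficients real. Set
\[
\tilde D=\sum_\nu h_\nu E_\nu\operatorname{adj}(DE_\nu),\qquad\Pi=I-\tilde DD.
\]
These matrices are of class $\mathcal E$, and $D\tilde D=I$, so $D\Pi=0$. If $m=n$, put $\Pi=I$ and omit $D$ below.

\subsection{Null controls}
For $f\in\mathcal E$ write $f(\partial_t)\eta=\sum f_k\eta^{(k)}$. We apply these operators to functions that satisfy, on an interval,
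\begin{equation}\label{gevrey}
|\eta^{(k)}|\leq M\delta^k(k!)^2,\qquad k\geq0.
\end{equation}
Since $(k+l+j)!\leq3^{k+l+j}k!\,l!\,j!$, we can fix $\delta>0$ so small that the following holds for $f,\tilde f$ among $Y,D,\tilde D,\Pi$. The series for $f(\partial_t)\eta$ and $f(\partial_t)\tilde f(\partial_t)\eta$ converge absolutely and uniformly, as do all their time derivatives, and derivatives of order at most one are bounded by $CM$. In particular, $f(\partial_t)\tilde f(\partial_t)\eta=(f\tilde f)(\partial_t)\eta$.

Let $u^0$ be the solution with $U=0$. The Dirichlet realization of $\A$ generates an analytic semigroup, so
\[
\|\partial_t^ku^0\|_{H^2}\leq(C/t)^{k+1}k!\,\|u_0\|,\qquad0<t\leq1.
\]
Put $\eta^0(t)=\Sigma(0)u^0_x(0,t)$. Then $u^0=Y_0\eta^0+\mathcal Gu^0_t$. On iterating this identity, the remainder $\mathcal G^k\partial_t^ku^0$ tends to zero, and we find
\begin{equation}\label{free}
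u^0=Y(x,\partial_t)\eta^0,\qquad D(\partial_t)\eta^0=0.
\end{equation}
Because $a^k\leq\e^ak!$ for $a>0$, the function $\eta^0$ satisfies (\ref{gevrey}) on $[T/4,T]$, with $\delta/2$ in place of $\delta$ and $M=\e^{C/T}\|u_0\|$.

We build a cutoff as in~\cite[Th.~1.3.5]{Hor}. Put $k_0=\lceil64/(\delta T)\rceil$ and $a_k=16/(\delta(k+k_0)^2)$ for $k\geq1$, so that $\sum a_k\leq T/4$. Let $\chi$ be the convolution of $\mathbf1_{(-\infty,T/2)}$ with all the functions $a_k^{-1}\mathbf1_{[0,a_k]}$. Then $\chi=1$ for $t\leq T/2$, $\chi=0$ for $t\geq3T/4$, and
\[
|\chi^{(k)}|\leq\frac{2^k}{a_1\cdots a_k}\leq4^{k_0}(\delta/2)^k(k!)^2.
\]
By the Leibniz rule, $\chi\eta^0$ satisfies (\ref{gevrey}) on $[T/4,T]$ with $M=\e^{C/T}\|u_0\|$. On this interval define
\[
u=Y(x,\partial_t)\Pi(\partial_t)(\chi\eta^0).
\]
Then $u_t=\A u$ and $u(0,t)=0$. By (\ref{free}), $u=u^0$ for $t\leq T/2$, so we extend $u$ by $u^0$ back to $t=0$. Also $u=0$ for $t\geq3T/4$. Finally, $D\Pi=0$ gives $N^Tu(1,t)=0$, so $u(1,t)=BU(t)$ for a unique $U$. This input is smooth, is supported in $[T/2,3T/4]$, and satisfies (\ref{cost}).

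\subsection{Feedback law}
Take $X=(u-xBU,U)\in L^2\times\R^m$ as the state and $\dot U$ as the input. The first component of $X$ has homogeneous boundary conditions, and the input operator is bounded. The energy estimate gives
\begin{equation}\label{energy}
\tfrac{d}{dt}\|X\|^2\leq C(\|X\|^2+|\dot U|^2).
\end{equation}
Bring $U$ linearly to zero on $[0,T/2]$ and then use the null control on $[T/2,T]$. With $T=\omega^{-1/2}$, this yields
\begin{equation}\label{lq}
\int_0^\infty\e^{2\omega t}(\|X\|^2+|\dot U|^2)\,dt\leq\e^{C\sqrt\omega}\|X(0)\|^2.
\end{equation}
For a semigroup on a Hilbert space with bounded input operator, a quadratic cost that can be made finite from every initial state is minimized by a bounded linear state feedback~\cite[Sec.~6.2]{CZ}. Applied to $\e^{\omega t}X$, this gives a law (\ref{law}) whose trajectories satisfy (\ref{lq}). Integrating $\frac d{dt}(\e^{2\omega t}\|X\|^2)$ and using (\ref{energy}) and (\ref{lq}) proves (\ref{decay}).\qed

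\section{High-frequency behavior of the adjoint equation}\label{sec-high}
\subsection{Reduction to a first-order system}
Fix nonnegative integers $d_1,\dots,d_n$, called levels, such that $W=\diag(\rho^{-d_i})$ maps $V_\C$ onto itself for all $\rho\neq0$. A plant is \emph{compatible} if $\phi_{ji}\equiv0$ when $d_j-d_i>1$, and $\lambda_{ji}\equiv0$ when $d_j-d_i>2$. All plants in this section are compatible. Put
\[
\mu_j=\epsilon_j^{-1/2},\quad\ell_j=\int_0^1\mu_j\,dx,\quad
\gamma_j=\exp\Big(-\int_0^1\frac{\phi_{jj}}{2\epsilon_j}dx\Big).
\]
For a solution of $\A^\dagger\psi=-\rho^2\psi$, define $Z=(y,z)$ by
\[
y=W\Sigma^{1/4}\psi,\qquad z=\rho^{-1}W\Sigma^{-1/4}(\Sigma\psi'-\Phi^T\psi).
\]
Let $E=\Sigma'\Sigma^{-1}/4$, $F=\Sigma^{-3/4}\Phi^T\Sigma^{-1/4}$ and $G=\Sigma^{-1/4}\Lambda^T\Sigma^{-1/4}$. Then
\begin{align*}
y'&=\rho\Sigma^{-1/2}z+Ey+WFW^{-1}y,\\
z'&=-\rho\Sigma^{-1/2}y-Ez-\rho^{-1}WGW^{-1}y.
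\end{align*}
Let $F_k,G_k$ retain only the entries $(i,j)$ with $d_j-d_i=k$. For $|\rho|\geq1$ we get $Z'=(\rho M_0+M_1+O(|\rho|^{-1}))Z$, where
\begin{gather*}
M_0=\Omega+\begin{bmatrix}F_1&0\\-G_2&0\end{bmatrix},\qquad
\Omega=\begin{bmatrix}0&\Sigma^{-1/2}\\-\Sigma^{-1/2}&0\end{bmatrix},\\
M_1=\begin{bmatrix}E+F_0&0\\-G_1&-E\end{bmatrix}.
\end{gather*}

Group the coordinates in pairs $(y_j,z_j)$, so that these matrices become $n\times n$ arrays of $2\times2$ blocks. Call an array \emph{strictly triangular} if its entry $(i,j)$ vanishes unless $d_j>d_i$. The matrix $\Omega$ is block diagonal, and its block $\Omega_j$ has eigenvalues $\pm\ii\mu_j$. There is a unique $S(x)$ with
\begin{equation}\label{sylv}
M_0S=S\Omega,\qquad S-I\text{ strictly triangular}.
\end{equation}
Indeed, (\ref{sylv}) expresses $\Omega_iS_{ij}-S_{ij}\Omega_j$ through blocks with a smaller level difference. This Sylvester equation is uniquely solvable because $\mu_i\neq\mu_j$. The matrix $S(x)$ is real and depends smoothly on $\Sigma(x)$, $F_1(x)$ and $G_2(x)$.

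At each endpoint $e\in\{0,1\}$ define the linear map
\[
w^e(v)=S(e)^{-1}\big(0,\Sigma(e)^{-1/4}v\big),\qquad w_j^e=(a_j^e,b_j^e).
\]
By triangularity, $a_j^e$ and $b_j^e-\epsilon_j(e)^{-1/4}v_j$ depend only on the entries of $v$ of level above $d_j$. Likewise, $w_j^e$ involves only the rows of $\Sigma(e),F_1(e),G_2(e)$ of index $j$ or of level above $d_j$.

Let $R(\theta)$ be block diagonal with blocks
\[
\gamma_j\begin{bmatrix}\cos\theta_j&-\sin\theta_j\\\sin\theta_j&\cos\theta_j\end{bmatrix},
\]
and let $\T(\theta)v$ be the $y$-part of $S(0)R(\theta)w^1(v)$. The $n\times n$ matrix $\T(\theta)$ is the sum of a strictly triangular matrix and
\begin{equation}\label{diagT}
\diag\big(-\gamma_j\epsilon_j(1)^{-1/4}\sin\theta_j\big).
\end{equation}

\begin{lem}\label{lem-wkb}
For each $h>0$, as $|\rho|\to\infty$ with $|\operatorname{Im}\rho|\leq h$,
\begin{equation}\label{wkb}
\rho W\Sigma(0)^{1/4}\Psi(0,-\rho^2)W^{-1}=\T(\rho\ell)+O(|\rho|^{-1}),
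\end{equation}
uniformly over the compatible plants near a given one.
\end{lem}
\begin{proof}
The function $w=S^{-1}Z$ solves $w'=(\rho\Omega+Q+O(|\rho|^{-1}))w$, where $Q=S^{-1}(M_1S-S')$ is of class $C^1$. Since $Q-M_1$ is strictly triangular, the $j$th diagonal block of $Q$ is $\diag(E_{jj}+F_{jj},-E_{jj})$.

Use the constant basis $(1,\pm\ii)$ in each pair. Then $\Omega$ is diagonal with distinct entries. The diagonal part $Q_d$ of $Q$ equals $\phi_{jj}/(2\epsilon_j)$ on both coordinates of pair $j$. Choose a $C^1$ matrix $L$ with $\Omega L-L\Omega=Q_d-Q$. The substitution $w=(I+L/\rho)\tilde w$ gives
\[
\tilde w'=(\rho\Omega+Q_d+O(|\rho|^{-1}))\tilde w.
\]
The propagator of $\rho\Omega+Q_d$ is uniformly bounded in the strip, and from $x=1$ to $x=0$ it equals $R(\rho\ell)$. Gronwall's inequality yields
\[
Z(0)=\big(S(0)R(\rho\ell)S(1)^{-1}+O(|\rho|^{-1})\big)Z(1).
\]
For $\psi=\rho\Psi W^{-1}v$ we have $Z(1)=(0,\Sigma(1)^{-1/4}v)$, which gives (\ref{wkb}). The estimates involve only $h$, the $C^2$ norms, and lower bounds for $\epsilon_n$ and the gaps $\epsilon_i-\epsilon_{i+1}$.
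\end{proof}

\subsection{Resonances}
A \emph{resonance} is a pair $v^0\in\R^n$, $v^1\in V\setminus\{0\}$ such that
\begin{equation}\label{res}
|w_j^0(v^0)|=\gamma_j|w_j^1(v^1)|,\qquad j=1,\dots,n.
\end{equation}
It is \emph{regular} if $b_j^0(v^0)\neq0$ for all $j$. Note that $\T(\theta)v^1=0$ exactly when $R(\theta)w^1(v^1)=w^0(v^0)$ for some $v^0$. Hence there is no resonance if and only if $\T(\theta)$ is injective on $V$ for all real $\theta$. By periodicity in $\theta$ and compactness, this is an open condition on the plant.

\begin{prop}\label{prop-pos}
If a plant satisfies (H) and has no resonance, then (\ref{est}) holds with common $c,p$ for all compatible plants in a neighborhood.
\end{prop}
\begin{proof}
Write $s=-\rho^2$ and $\psi=\Psi(\cdot,s)v$, with $v\in V_\C$. We treat three regions, with constants that are uniform near the given plant.

First let $|\operatorname{Im}\rho|\geq h$, with $h$ to be chosen. The function $f=\psi-(1-x)\psi(0)$ vanishes at both ends, and $g=(\A^\dagger-s)f$ satisfies $\|g\|\leq C(1+|s|)|\psi(0)|$. If $f\neq0$, put $\nu=\|\Sigma^{1/2}f'\|/\|f\|$. Taking the inner product of $g$ with $f$ and using Poincar\'e's inequality gives
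\[
(|\rho^2-\nu^2|-C_0\nu)\|f\|\leq\|g\|.
\]
Now $|\rho-\nu||\rho+\nu|\geq\nu|\operatorname{Im}\rho|$. With $h=C_0+1$ we obtain $\|\Sigma^{1/2}f'\|\leq\|g\|$. The equation for $\psi$ then gives
\[
|v|\leq C\|\psi\|_{H^2}\leq C(1+|s|)^2|\psi(0)|.
\]

Next let $|\operatorname{Im}\rho|\leq h$ and $|\rho|$ be large. For real $\theta$ and real $\tau$ with $|\tau|\leq h$, the matrix $\T(\theta+\ii\tau\ell)$ is injective on $V_\C$. For $\tau=0$ this holds because it is real and there is no resonance. For $\tau\neq0$ it holds because (\ref{diagT}) is invertible. Compactness gives a lower bound that is uniform in $\theta,\tau$ and persists for nearby plants. Applying (\ref{wkb}) to $Wv\in V_\C$, we find $|\psi(0)|\geq c|\rho|^{-1-\max d_i}|v|$.

The remaining values of $s$ lie in a compact set. There (\ref{est}) follows from (H) and the continuity of $\Psi(0,s)$ in $s$ and in the plant.
\end{proof}

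\begin{prop}\label{prop-neg}
Suppose a plant has a regular resonance. For every large real $\rho$ there are constants $\kappa_j=1+O(\rho^{-1})$ such that replacing each $\epsilon_j$ by $\epsilon_j/\kappa_j^2$ makes (H) fail at $s=-\rho^2$.
\end{prop}
\begin{proof}
Choose a real $\theta^*$ with $R(\theta^*)w^1(v^1)=w^0(v^0)$. Then $\T(\theta^*)v^1=0$. The derivative of $R(\theta)w^1(v^1)$ in $\theta_j$ at $\theta^*$ is supported on pair $j$, where it equals $(-b_j^0,a_j^0)$. The Jacobian $J$ of $\theta\mapsto\T(\theta)v^1$ at $\theta^*$ is therefore $\diag(-b_j^0)$ plus a strictly triangular matrix, and is invertible.

For $\theta$ in a small closed ball around $\theta^*$, set
\[
\kappa_j=\frac{2\pi\lfloor\rho\ell_j/2\pi\rfloor+\theta_j}{\rho\ell_j}.
\]
The modified plant is at distance $O(\rho^{-1})$ from the original one, and its phases $\rho\kappa_j\ell_j$ equal $\theta_j$ modulo $2\pi$. Let $f_\rho(\theta)\in\R^n$ be the left side of (\ref{wkb}) for this plant, applied to $v^1$. It is continuous in $\theta$, and $f_\rho(\theta)=\T(\theta)v^1+O(\rho^{-1})$ uniformly on the ball.

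If the ball is small and $\rho$ is then taken large, $\theta\mapsto\theta-J^{-1}f_\rho(\theta)$ maps the ball into itself. Brouwer's theorem gives a zero of $f_\rho$. For the corresponding plant, $\Psi(0,-\rho^2)$ annihilates the nonzero vector $W^{-1}v^1\in V$.
\end{proof}

\section{Fully coupled plants (proof of Theorems~\ref{th-main} and~\ref{th-half})}\label{sec-full}
\subsection{Proof of Theorem~\ref{th-main}}
Take level $0$ on $\I$ and level $1$ on $\J$. Every plant is then compatible. Substitution in (\ref{sylv}) shows that $(y,z)=S(a,b)$ is the identity on the pairs $j\in\J$, while for $i\in\I$
\[
y_i=a_i+\sum_{j\in\J}\alpha_{ij}b_j,\qquad
z_i=b_i-\sum_{j\in\J}\frac{\mu_i}{\mu_j}\alpha_{ij}a_j,
\]
where
\[
\alpha_{ij}=\frac{\mu_jF_{ij}}{\mu_i^2-\mu_j^2}=\frac{\phi_{ji}(\epsilon_i\epsilon_j)^{1/4}}{\epsilon_j-\epsilon_i}.
\]
Thus $b^e=\Sigma(e)^{-1/4}v^e$, $a_j^e=0$ on $\J$, and $a_i^e=-\sum_j\alpha_{ij}(e)b_j^e$ on $\I$. The equations (\ref{res}) on $\J$ say that $b_j^0=\sigma_j\gamma_jb_j^1$ for some signs $\sigma_j$. By (\ref{Gamma}), those on $\I$ become
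\[
(b_i^0/\gamma_i)^2=(\Gamma(1)v^1)_i^2-(\Gamma(0)\sigma v^1)_i^2.
\]
The numbers $b_i^0$ are free. Hence \emph{(D) holds if and only if there is no resonance}. Propositions~\ref{prop-pos} and~\ref{prop-design} show that (a) implies (b) and the estimates. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

Suppose now that (D) fails. There are $\sigma$ and a nonzero $v\in V$ with $|(\Gamma(0)\sigma v)_i|\leq|(\Gamma(1)v)_i|$ for all $i\in\I$. Pick $j$ with $v_j\neq0$, and add to each $\phi_{ji}$, $i\in\I$, an arbitrarily small multiple of $x$ of suitable sign. This leaves $\Gamma(0)$ unchanged and makes all the inequalities strict. Then move $v$ slightly within $V$ so that it has no zero entry on $\J$. We obtain a regular resonance. By Proposition~\ref{prop-neg}, the original plant is a limit of plants violating (H). Hence (d) implies (a).\qed

\subsection{Two category lemmas}
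By an eigenfunction of $\A^\dagger$ we mean one that vanishes at both ends.

\begin{lem}\label{lem-dense}
Let $\mathcal L$ be a set of indices. Suppose every eigenfunction of $\A^\dagger$ has a component $\psi_j\not\equiv0$ with $j\in\mathcal L$. Then (H) can be achieved by an arbitrarily small change of the rows of $\Phi$ and $\Lambda$ with index in $\mathcal L$.
\end{lem}
\begin{proof}
These rows do not enter $\A^\dagger\psi$ when $\psi$ vanishes on $\mathcal L$. So the hypothesis holds on the whole affine space of plants obtained by changing them.

For one of these plants let $\psi=\Psi(\cdot,s)v$, with $v\neq0$ and $\psi(0)=0$. For $\beta\in\C^n$ put $u=Y(\cdot,s)\beta$. By (\ref{green}), the first variation of $\psi(0)$ satisfies
\begin{equation}\label{var}
\beta^T\delta\psi(0)=-\int_0^1\psi^T(\delta\Phi\,u'+\delta\Lambda\,u)\,dx.
\end{equation}
If $\beta\neq0$, then $u$ vanishes on no interval. So there is an interval on which some $\psi_j$, $j\in\mathcal L$, and some $u_l$ have no zeros. For real $s$ and $v$, (\ref{var}) now shows that $\delta\psi(0)$ ranges over all of $\R^n$.

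For nonreal $s$ it ranges over all of $\C^n$. Otherwise the real part of (\ref{var}) would vanish identically for some $\beta\neq0$, making $\psi_ju$ and $\psi_ju'$ purely imaginary. On the interval above, $u/u_l$ and $u_l'/u_l$ would be real. Then $u$ would be a constant multiple of a real function there, and $\A u=su$ would force $s\in\R$.

Normalize one coordinate of $v$, in a real basis of $V$, to be $1$. To test (H) it suffices to consider real pairs $(s,v)$, which have $n-m<n$ real parameters, and pairs with nonreal $s$, which have $2(n-m)<2n$. Cover both families by countably many compact sets.

For each such set, the plants with no zero of $\Psi(0,s)v$ in it form an open set. This set is also dense. Indeed, by compactness a single finite-dimensional space $\Xi$ of perturbations gives the surjectivity above at all the zeros of a given plant. Near them, the zero set in $(s,v,\xi)$, $\xi\in\Xi$, is a smooth manifold of dimension less than $\dim\Xi$. Its projection to $\Xi$ has measure zero, so almost every small $\xi$ removes all the zeros. Baire's theorem completes the proof.
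\end{proof}

\begin{lem}\label{lem-meagre}
In any of the classes of Section~\ref{sec-plant}, the following set is meagre: the plants that are null controllable in some time and are limits of plants of the class violating (H).
\end{lem}
\begin{proof}
Let $\mathcal N_k$ be the set of plants in the class such that
\[
\|\psi(\cdot,k)\|^2\leq k\int_0^k|B^T\Sigma(1)\psi_x(1,t)|^2dt
\]
for all Dirichlet solutions of $\psi_t=\A^\dagger\psi$ with data in $H_0^1$. By duality~\cite[Sec.~11.2]{TW}, and because null controls can be extended by zero, every null controllable plant lies in some $\mathcal N_k$. For fixed data, the usual energy estimates show that $\psi$ depends continuously on the plant in $C([0,k];L^2)\cap L^2(0,k;H^2)$. Thus $\mathcal N_k$ is closed. It contains no plant violating (H). The plants in question therefore lie in the boundaries of the sets $\mathcal N_k$, which are nowhere dense.
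\end{proof}

\subsection{Proof of Theorem~\ref{th-half}}
Condition (D) is open. Lemma~\ref{lem-dense} applies to every plant with $\mathcal L=\{1,\dots,n\}$. Hence any plant satisfying (D) becomes robustly controllable after an arbitrarily small change of $\Phi$ and $\Lambda$.

For (a), choose an injection $\pi:\J\to\I$. Set $\phi_{j\pi(j)}=1-x$ and let the other entries of $\Phi$ vanish. Then $\Gamma(1)=0$ and $\Gamma(0)$ is injective, so (D) holds.

For (b), note that (D) makes $\Gamma(0)$ injective on $V$, which requires $n-m\leq|\I|\leq m$. The density statement follows from Theorem~\ref{th-main}.

For (c), the robustly controllable plants form an open dense subset of the open set where (D) holds. Every plant violating (D) is a limit of plants violating (H), so Lemma~\ref{lem-meagre} covers the remaining case.\qed

\section{Structured plants (proof of Theorems~\ref{th-diag} and~\ref{th-hess})}\label{sec-struct}
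\subsection{Proof of Theorem~\ref{th-diag}}
Since $\Phi$ is diagonal, we may take level $0$ on $\I$ and level $2$ on $\J$. Again $S$ is the identity on the pairs $j\in\J$. For $i\in\I$, with $\beta_{ij}=G_{ij}/(\mu_j^2-\mu_i^2)$, it is given by
\[
y_i=a_i+\sum_{j\in\J}\mu_i\beta_{ij}a_j,\qquad z_i=b_i+\sum_{j\in\J}\mu_j\beta_{ij}b_j.
\]
Thus $a^0=a^1=0$. Take $v^1\in V$ with no zero entry on $\J$. Then $b_j^1\neq0$ on $\J$, and $b_i^1=-\sum_j\mu_j(1)\beta_{ij}(1)b_j^1$ on $\I$. After adding arbitrarily small constants to the $\lambda_{ji}$, these numbers are also nonzero. The map $v^0\mapsto b^0$ is bijective, so we can arrange $b_l^0=\gamma_lb_l^1$ for all $l$. This is a regular resonance.

Both this perturbation and that of Proposition~\ref{prop-neg} stay within the class. Hence the plants violating (H) are dense in it, and Lemma~\ref{lem-meagre} gives the rest.\qed

\subsection{Endpoint algebra for block Hessenberg plants}
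From now on the levels are those of (\ref{hess}). All plants of the class are compatible, $G_2=0$, and $V$ consists of the vectors vanishing on level $0$. Fix an endpoint and omit its superscript. The map $w$ is determined by the \emph{endpoint data}, namely the values there of the $\epsilon_i$ and of the $\phi_{ji}$ with $d_j=d_i+1$. We need three facts.

\emph{Parity.} Let $P=\diag((-1)^{d_i})$ and $\Theta(y,z)=(Py,-Pz)$. Conjugation by $\Theta$ changes the signs of $M_0$ and $\Omega$. By uniqueness in (\ref{sylv}), $S$ commutes with $\Theta$. Consequently the $b_i(v)$ on even levels depend only on the entries of $v$ on even levels, and by triangularity they determine those entries. Since $R(0)$ also commutes with $\Theta$,
\begin{equation}\label{parity}
P\T(0)=-\T(0)P.
\end{equation}

\emph{A test for $w_i=0$.} Freeze $M_0$ at the endpoint. For real $v$, consider
\[
(y(t),z(t))=\e^{tM_0}(0,\Sigma^{-1/4}v)=S\e^{t\Omega}w(v).
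\]
The Laplace transform $f(\zeta)$ of $\Sigma^{-1/4}y(t)$ is given, from the top level down, by
\begin{equation}\label{laplace}
f_i=\frac{g_i}{1+\epsilon_i\zeta^2},\qquad g_i=v_i+\zeta\sum_{d_j=d_i+1}\phi_{ji}f_j.
\end{equation}
The function $y_i(t)$ is $a_i\cos\mu_it+b_i\sin\mu_it$ plus oscillations at other frequencies. So $w_i=0$ exactly when $f_i$ has no pole at $\ii\mu_i$, that is,
\begin{equation}\label{test}
w_i(v)=0\iff g_i(\ii\mu_i)=0.
\end{equation}

\emph{Nondegenerate data.} For each index $l$, put $c_{ll}=1$, put $c_{jl}=0$ for the other indices $j$ of the same level, and define
\[
c_{il}=\frac1{\epsilon_l-\epsilon_i}\sum_{d_j=d_i+1}\phi_{ji}c_{jl},\qquad d_i<d_l.
\]
Call the data \emph{nondegenerate} if $c_{il}\neq0$ whenever $d_i<d_l$. If the data are chosen from the top level down, this only excludes finitely many hyperplanes for each vector $(\phi_{ji})_j$. Nondegenerate data are therefore dense.

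Let $v\neq0$, and let $l$ have the highest level among the indices with $v_l\neq0$. By (\ref{laplace}), for $d_i\leq d_l$ the residue of $f_i$ at $\ii\mu_l$ is a nonzero multiple of $c_{il}v_l$. For nondegenerate data it follows that
\begin{equation}\label{nonzero}
\text{each level }k\leq d_l\text{ contains some }j\text{ with }f_j\not\equiv0.
\end{equation}

\subsection{Necessity of the inequalities}
Suppose (\ref{alt}) fails for some $k$. The matrix $\T(0)$ is strictly triangular. By (\ref{parity}), it maps the vectors supported on the positive levels $k,k-2,\dots$ to vectors supported on the levels $k-1,k-3,\dots$. The second space has smaller dimension, so every plant of the class has a resonance $(v^0,v^1)$.

By density, we may assume that the data at $x=1$ are nondegenerate. We make the resonance regular by arbitrarily small changes, in two steps.

First we obtain, for each $i$ of level $0$,
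\begin{equation}\label{strict}
|a_i^0(v^0)|<\gamma_i|w_i^1(v^1)|.
\end{equation}
If $w_i^1\neq0$, subtract a small positive constant from $\phi_{ii}$, which increases $\gamma_i$. If $w_i^1=0$, then $a_i^0=0$ by (\ref{res}). By (\ref{nonzero}), at $x=1$ some $f_j$ of level $1$ is not identically zero. Adding small multiples of $x$ to $\epsilon_i$ and then to $\phi_{ji}$ makes $g_i(\ii\mu_i)\neq0$ there. By (\ref{test}), $w_i^1\neq0$, while $a_i^0$ is still zero. These changes affect no equation in (\ref{res}) other than the $i$th.

Second, use the $b_j^e$ of positive level as coordinates for the corresponding entries of $v^e$. For these $j$, (\ref{res}) reads
\[
(b_j^0)^2-\gamma_j^2(b_j^1)^2=\gamma_j^2(a_j^1)^2-(a_j^0)^2,
\]
and the right side involves only higher levels. Fix a small $\tau>0$ and proceed from level $r$ down to level $1$. If the right side has changed by $\Delta$, increase $(b_j^0)^2$ by $\max(\Delta,0)+\tau$ and $\gamma_j^2(b_j^1)^2$ by $\max(-\Delta,0)+\tau$, without reversing any sign. This preserves the equation and makes $b_j^0\neq0$. All changes tend to zero with $\tau$, so (\ref{strict}) persists.

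Finally, choose the entries of $v^0$ on level $0$ to restore (\ref{res}). By (\ref{strict}), $b_i^0\neq0$ on that level too. The resonance is now regular. Proposition~\ref{prop-neg} and Lemma~\ref{lem-meagre} prove the negative part of Theorem~\ref{th-hess}.

\subsection{Sufficiency of the inequalities}
\begin{lem}\label{lem-rank}
If (\ref{alt}) holds for odd $k$, there are endpoint data, with $\epsilon_1>\dots>\epsilon_n>0$, such that $v=0$ is the only real vector with $w_i(v)=0$ on all even levels.
\end{lem}
\begin{proof}
By parity, such a vector vanishes on the even levels. For even $k$, let $X_k$ be the space of real vectors supported on the odd levels above $k$, with $w_i=0$ on all even levels $\geq k$. We need $X_0=\{0\}$, and we have $X_k=\{0\}$ for $k\geq r$.

Confine the $\epsilon_i$ to disjoint intervals in the required order. Choose the data from the top level down, keeping them nondegenerate. For even $k<r$, (\ref{test}) shows that $X_k$ is obtained from $X_{k+2}\oplus\R^{n_{k+1}}$ by imposing
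\[
\sum_{d_j=k+1}\phi_{ji}f_j(\ii\mu_i)=0
\]
for the $n_k$ indices $i$ of level $k$. Impose these conditions one at a time. If the current space contains some $v\neq0$, then by (\ref{nonzero}) we can choose $\epsilon_i$, and then $(\phi_{ji})_j$, so that $v$ violates the next condition. Hence
\[
\dim X_k\leq\max\{0,\ \dim X_{k+2}+n_{k+1}-n_k\}.
\]
On iterating, $\dim X_0$ is at most the largest of $0$, $n_1-n_0$, $n_1-n_0+n_3-n_2$, and so on. By hypothesis this is $0$.
\end{proof}

Assume (\ref{alt}). At $x=0$ take the data of Lemma~\ref{lem-rank}. At $x=1$ apply the lemma to the levels $1,\dots,r$, renumbered from zero, which uses (\ref{alt}) for even $k$. Complete these data on level $0$ in any way that respects the order of the $\epsilon_i$. Then the even-level part of $w^0$ is injective on $\R^n$, and the odd-level part of $w^1$ is injective on $V$.

Let $L_\tau$ be the diagonal matrix equal to $\tau>0$ on even levels and to $1$ on odd levels, acting equally on both coordinates of each pair. Replacing $F_1$ by $L_\tau F_1L_\tau^{-1}$ gives new endpoint data, for which $S$ becomes $L_\tau SL_\tau^{-1}$. The new map $w$ sends $L_\tau v$ to $L_\tau w(v)$. Taking $\tau$ large at $x=0$ and small at $x=1$, we obtain
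\begin{align*}
\sum_j(-1)^{d_j}|w_j^0(v)|^2&\geq0,&&v\in\R^n,\\
\sum_j(-1)^{d_j}|w_j^1(v)|^2&<0,&&v\in V\setminus\{0\}.
\end{align*}
Interpolate the two sets of data linearly in $x$, and set all other coefficients to zero. Then every $\gamma_j=1$, and the two inequalities exclude (\ref{res}). This plant has no resonance, and neither do nearby plants of the class.

It remains to achieve (H) by a small perturbation within the class. The rows of level $0$ are not constrained by (\ref{hess}). By Lemma~\ref{lem-dense}, it suffices to arrange that no eigenfunction of $\A^\dagger$ vanishes on level $0$.

Suppose an eigenfunction vanishes on the levels $\leq k$, with $k<r$. Its remaining components form an eigenfunction of the operator truncated to the levels above $k$. Its level-$(k+1)$ part $\varphi$ satisfies
\begin{equation}\label{constraint}
\Lambda_k^T\varphi-(\Phi_k^T\varphi)'=0,
\end{equation}
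where $\Phi_k,\Lambda_k$ are the blocks with rows of level $k+1$ and columns of level $k$. The truncated operator does not depend on $\Lambda_k$, and it has countably many eigenspaces, all finite-dimensional. Let $\mathcal F$ be the space of level-$(k+1)$ parts of one of them.

Choose finitely many distinct points $x_\nu$ and indices $j_\nu$ so that the values $\varphi_{j_\nu}(x_\nu)$ determine $\varphi\in\mathcal F$. Let $\Lambda_*$ be a smooth real block whose first column at $x_\nu$ is the $j_\nu$th coordinate vector. Then $\varphi\mapsto\Lambda_*^T\varphi$ is injective on $\mathcal F$. With $\Lambda_k+\tau\Lambda_*$ in place of $\Lambda_k$, the operator in (\ref{constraint}) is therefore injective on $\mathcal F$ for all but finitely many $\tau$.

Injectivity on $\mathcal F$ thus holds for an open dense set of blocks $\Lambda_k$. By Baire's theorem, an arbitrarily small change of $\Lambda_k$ achieves it for all the eigenspaces at once. Do this for $k=r-1,\dots,0$; no step disturbs the preceding ones. An eigenfunction vanishing on level $0$ would now vanish successively on every level, which is impossible.

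We have found a plant of the class that satisfies (H) and has no resonance. Propositions~\ref{prop-pos} and~\ref{prop-design} complete the proof of Theorem~\ref{th-hess}.\qed

\section{Conclusion}\label{sec-concl}
For coupled reaction-advection-diffusion systems with strictly ordered diffusivities and Dirichlet actuation at one end, this paper characterizes the plants that remain rapidly stabilizable, or null controllable, under all small changes of their coefficients. The least number of inputs is $\lceil n/2\rceil$ for general couplings and $n$ without cross-advection. For chains, with perturbations that keep the Hessenberg structure, it is one.

The three counts have a common cause. Small changes of the diffusivities move the high-frequency phases freely, so only a mismatch of amplitudes between the two ends can protect controllability. Cross-advection can create this mismatch, and reaction coupling alone cannot.

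The feedback obtained here comes from a quadratic optimization problem, and we do not know whether an explicit backstepping transformation exists under (H) and (D). Other boundary conditions, actuation at both ends, and general sparsity patterns also remain open.

\end{document}
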